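\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{The Worst-Case Rate of Entropy Increase\\ on Connected Compact Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $P$ be a distribution on a connected compact group whose divergence from the Haar measure is at most $a$ nats. If $a\geq2$ or $n\geq200$, then $n$ convolutions with $P$ multiply the divergence of any distribution by at most $\rho(a)^{2n}$. Here $\rho(a)$ is the first Fourier coefficient of the von Mises distribution with divergence $a$. On the circle this factor is best possible. For the remaining values of $a$ and $n$ the bound is proved up to an absolute constant. The main tool is a bound on the contraction of divergence in terms of linear prediction errors.
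\end{abstract}

\section{Introduction}

The Haar probability measure $U$ on a compact group has maximal entropy, and convolution moves other distributions towards it. The entropy deficit of $P$ is the information divergence $D(P)=D(P\Vert U)$, which we measure in nats. Harremo\"es \cite{H} proved that $D(P^{*n})$ tends to zero exponentially if $D(P)$ is finite and $P$ is not supported by a coset of a proper subgroup. His theorem gives no value for the rate. On a connected group the support condition is automatic, and one may ask which rate is guaranteed by the number $D(P)$ alone.

\begin{example}\label{ex}
On $SO(2)=\mathbb{R}/2\pi\mathbb{Z}$ the von Mises distribution $M$ with parameter $\kappa>0$ has density $e^{\kappa\cos x}/I_0(\kappa)$ with respect to $U$, where $I_j$ denotes the modified Bessel function. Its first Fourier coefficient and its divergence are
\begin{equation}\label{rho}
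\rho=\frac{I_1(\kappa)}{I_0(\kappa)},\qquad a=\kappa\rho-\log I_0(\kappa).
\end{equation}
As $\kappa$ increases, $a$ increases from $0$ to $\infty$, so (\ref{rho}) defines a function $\rho(a)$. If $S$ has density $1+\varepsilon\cos x$, then $M^{*n}*S$ has density $1+\varepsilon\rho^n\cos x$. Since $D(S)\sim\varepsilon^2/4$, we get $D(M^{*n}*S)/D(S)\to\rho^{2n}$ for $\varepsilon\to0$.
\end{example}

We shall prove that this example is the worst case whenever $a\geq2$ or $n\geq200$. Under either condition, on every connected compact group, commutative or not,
\begin{equation}\label{goal}
D(P)\leq a\quad\Longrightarrow\quad D(P^{*n}*S)\leq\rho(a)^{2n}D(S)\quad\text{for all }S.
\end{equation}
In particular $\rho(a)^2$ is the exact worst-case exponential rate for every $a>0$. If $a<2$ and $n<200$ we only obtain the factor $\min\{5000\,\rho(a)^{2n},\,0.961^n\}$. In the language of \cite{H}, $2-2\rho(a)$ is the distortion at rate $a$ of the uniform distribution on $SO(2)$.

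Johnson and Suhov \cite{JS} gave an explicit rate for densities that are bounded away from zero. The closest earlier result is due to Gavalakis, Kontoyiannis, Sriramu and Wagner \cite[Theorem 1.4 and Corollary 3.1]{GKSW}. For connected compact metrizable \emph{abelian} groups and $D(S)\leq D(P)=a$ they prove $D(P*S)\leq(1-c(a))D(S)$. Their $c(a)$ is at most $3\cdot10^{-5}$ and has order $e^{-30a}$. Our results replace it by $0.039$ for $a<2$, and for $a\geq2$ by the optimal value $1-\rho(a)^2$, which has order $e^{-2a}$. Kesal \cite{K} has bounds on the circle that approach the entropy power inequality when both divergences are large, whereas the rate of convergence depends on the case where one of them is small. For the heat kernel and the Poisson kernel on the circle the exact contraction factors follow from the work of Weissler \cite{W}.

Section \ref{SecFourier} contains estimates of Fourier coefficients, and Section \ref{SecRed} reduces the problem to $SO(2)$ by a known rearrangement inequality. The main new step is in Section \ref{SecPred}, where contraction of divergence is bounded by prediction errors. These errors are estimated for $a\geq2$ in Section \ref{SecOne} and for $n\geq200$ in Section \ref{SecMany}. The rates are stated in Section \ref{SecRate}, which is followed by a brief discussion.

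\section{Fourier coefficients and divergence}\label{SecFourier}

Densities, $L^2$-norms and integrals without a differential refer to $U$, and we identify a distribution with its density. Thus $D(f)=\int\psi(f)$ with $\psi(y)=y\log y-y+1$. For bounded $\varphi$ we have the Gibbs inequality
\begin{equation}\label{gibbs}
\int f\varphi\leq D(f)+\log\int e^{\varphi}.
\end{equation}
On $SO(2)$, represented by $[-\pi,\pi]$, we write $\hat f(j)=\int f(x)e^{-ijx}$. We use the standard facts $1+t^2/4\leq I_0(t)\leq e^{t^2/4}$ and, with $m=I_1/I_0$,
\[
I_2(t)/I_0(t)=1-2m(t)/t>0,\qquad m'=1-m/t-m^2 .
\]

\begin{lemma}\label{bessel}
For $t>0$ we have $\sqrt t\,e^{-t}I_0(t)\leq e^{-3/4}<0.473$.
\end{lemma}

\begin{proof}
The left side is at most $\sqrt t\,e^{-t+t^2/4}$, which is increasing. This settles $t\leq1$. The logarithmic derivative of the left side is $m(t)-1+1/(2t)$. It is negative at $t=1$, and at any of its zeros it has derivative $-1/(4t^2)$. Hence it stays negative for $t\geq1$.
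\end{proof}

\begin{lemma}\label{first}
Let $a>0$ and $\rho=\rho(a)$. If $D(f)\leq a$ then $|\hat f(1)|\leq\rho$. Further, $\rho^2\geq1-e^{-a}$, and
\[
1.6\,e^{-2a}\leq1-\rho^2\leq2.43\,e^{-2a}\qquad\text{for }a\geq2 .
\]
\end{lemma}

\begin{proof}
The first claim is (\ref{gibbs}) for a translate of $\kappa\cos x$. The Poisson kernel with coefficients $r^{|j|}$ has divergence $-\log(1-r^2)$, which gives the second.

Let $a\geq2$. The triangular distribution on $[-t,t]$ with $t=2\pi e^{-a-1/2}$ has divergence $a$ and variance $t^2/6$. Hence $\rho\geq1-t^2/12>0.97$ and $1-\rho^2\leq t^2/6\leq2.43\,e^{-2a}$. Next take $t=e^{2a-1/2}$. By (\ref{gibbs}) and Lemma \ref{bessel}, $t\rho\leq a+\log I_0(t)\leq t-1/2$. Thus $1-\rho\geq0.82\,e^{-2a}$, and we multiply by $1+\rho>1.97$.
\end{proof}

A non-negative function on $SO(2)$ is \emph{symmetric decreasing} if it is even and non-increasing on $[0,\pi]$. Such a function is an integral of indicator functions of centered arcs $[-t,t]$, namely its level sets. So if $f$ is a symmetric decreasing density, $\omega$ is even and bounded, and $j\geq1$, then
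\begin{equation}\label{arcs}
\frac{|\sin jt|}{j}\leq\int_0^t\omega(x)\,dx\ \text{ for all }t\in[0,\pi]
\quad\Longrightarrow\quad|\hat f(j)|\leq\int f\omega .
\end{equation}
Let $\omega_k(x)=\cos kx$ for $|x|\leq\pi/(2k)$ and $\omega_k(x)=0$ elsewhere on the circle. This function satisfies the condition in (\ref{arcs}) for $j=k$.

\begin{lemma}\label{higher}
Let $0<a\leq2$ and $\rho=\rho(a)$. Then $\rho^2\leq0.961$ and $a\leq2.32\rho^2$. Every symmetric decreasing density $f$ with $D(f)\leq a$ satisfies $|\hat f(j)|\leq0.974\rho$ for $|j|\geq2$.
\end{lemma}

\begin{proof}
By concavity $\rho^2\geq1-e^{-a}\geq a(1-e^{-2})/2$, so $a\leq2.32\rho^2$.

Put $\omega(x)=\omega_2(x)-\omega_2(\pi-x)$. Then
\[
\int_0^t\omega(x)\,dx=\tfrac12\sin\bigl(2\min\{t,\pi-t,\pi/4\}\bigr).
\]
This is at least $|\sin jt|/j$ for every $j\geq2$, because $|\sin y|/y\leq(\sin x)/x$ when $0<x\leq\pi/2$ and $y\geq x$. Also $\int e^{\lambda\omega}=(1+I_0(\lambda))/2$. By (\ref{arcs}) and (\ref{gibbs}),
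\begin{equation}\label{half}
\lambda|\hat f(j)|\leq a+\log\frac{1+I_0(\lambda)}2\qquad\text{for }j\geq2,\ \lambda>0 .
\end{equation}
With $\lambda=6$ and $I_0(6)<67.3$ we get $|\hat f(j)|\leq0.922$. This applies to the von Mises distribution $M$ itself, so $\hat M(2)=1-2\rho/\kappa\leq0.922$. Therefore $\kappa\leq26$ and $\rho^2\leq\int\cos^2x\,dM=(1+\hat M(2))/2\leq0.961$.

Finally take $\lambda=\kappa$ in (\ref{half}). We obtain
\[
\kappa\rho-\kappa|\hat f(j)|\geq\log\frac{2I_0(\kappa)}{1+I_0(\kappa)}
\geq\log\Bigl(1+\frac{\kappa^2}{8+\kappa^2}\Bigr)\geq\frac{\kappa^2\log2}{8+\kappa^2}.
\]
Since $\kappa/\rho\geq\max\{\kappa,2\}$ and $\kappa\leq26$, it follows that
\[
1-\frac{|\hat f(j)|}{\rho}\geq\frac{\max\{\kappa,2\}\log2}{8+\kappa^2}\geq\frac{26\log2}{684}>0.026 .\qedhere
\]
\end{proof}

\section{Reduction to the circle}\label{SecRed}

The following quantity goes back to Ahlswede and G\'acs \cite{AG}.

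\begin{definition}
The \emph{contraction coefficient} $\eta(P)$ is the least $\eta\geq0$ such that $D(P*S)\leq\eta D(S)$ for all $S$ with $D(S)<\infty$.
\end{definition}

Convexity of divergence gives $\eta(P)\leq1$, and clearly $\eta(P*Q)\leq\eta(P)\eta(Q)$.

For a density $f$ on a compact group $G$, let $f^\star$ be the symmetric decreasing density on $SO(2)$ whose level sets have the same measures as those of $f$. Then $D(f^\star)=D(f)$. For $C\subseteq G$, let $C^\star$ be the centered arc of measure $U(C)$. We quote the next result from \cite[Lemma 1.2]{S}, where this case is credited to Tao and Christ.

\begin{theorem}\label{pollard}
Let $A$ and $B$ be measurable subsets of a connected compact group, with measures $\alpha$ and $\beta$. If $\max\{0,\alpha+\beta-1\}\leq t\leq\min\{\alpha,\beta\}$, then
\[
\int(1_A*1_B-t)_+\leq(\alpha-t)(\beta-t).
\]
\end{theorem}

The passage from such an inequality to entropy is standard; compare \cite{CI,WM,K}. We give it for several factors.

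\begin{proposition}\label{reduce}
For densities $f_1,\dots,f_n$ on a connected compact group $G$,
\[
\eta(f_1*\dots*f_n)\leq\eta(f_1^\star*\dots*f_n^\star).
\]
\end{proposition}

\begin{proof}
We may assume that $G$ is non-trivial, so that $U$ has no atoms. The trapezoid $\phi=1_{A^\star}*1_{B^\star}$ is continuous and symmetric decreasing. By integrating over level sets we see that convolution preserves the class of symmetric decreasing functions. The values of $\phi$ form the range of $t$ in Theorem \ref{pollard}, and $\int(\phi-t)_+=(\alpha-t)(\beta-t)$ in this range. Given $C$, let $t$ be the value of $\phi$ at the endpoints of $C^\star$. Then
\[
\int_C1_A*1_B\leq tU(C)+\int(\phi-t)_+=\int_{C^\star}\phi .
\]
Integration over level sets gives, for densities $f$ and $g$,
\begin{equation}\label{riesz}
\int_Cf*g\leq\int_{C^\star}f^\star*g^\star=\int(1_{C^\star}*f^\star)\,g^\star .
\end{equation}

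For a symmetric decreasing density $\tilde g$, write $g\prec\tilde g$ if $\int_Cg\leq\int_{C^\star}\tilde g$ for all $C$. Equivalently, $\int_Jg^\star\leq\int_J\tilde g$ for all centered arcs $J$. In that case the last integral in (\ref{riesz}) does not decrease when $g^\star$ is replaced by $\tilde g$, so $f*g\prec f^\star*\tilde g$. By induction
\[
f_1*\dots*f_n*g\ \prec\ f_1^\star*\dots*f_n^\star*g^\star .
\]
It remains to note that $g\prec\tilde g$ implies $D(g)\leq D(\tilde g)$. The choice $C=\{g>t\}$ gives $\int(g-t)_+\leq\int(\tilde g-t)_+$. The masses are equal, so also $\int(t-g)_+\leq\int(t-\tilde g)_+$. Now use
\[
\psi(y)=\int_0^1(t-y)_+\frac{dt}t+\int_1^\infty(y-t)_+\frac{dt}t .\qedhere
\]
\end{proof}

\section{Linear prediction}\label{SecPred}

\begin{definition}
For a density $f$ on $SO(2)$, an integer $d\geq1$ and $d\leq k\leq\infty$, the \emph{prediction error} is
\[
\sigma_{d,k}(f)=\inf_A\int|1-A|^2f ,
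\]
where $A$ runs through the trigonometric polynomials $\sum_{d\leq j\leq k}A_je^{ijx}$. For finite $k$ we put
\[
\tau_k(f)=\frac1k\sum_{d=1}^k\bigl(1-\sigma_{d,k}(f)\bigr).
\]
\end{definition}

For a stationary sequence with spectral density $f$, the number $\sigma_{d,k}$ is the least mean square error of a linear prediction based on the lags $d,\dots,k$. We have $\sigma_{k,k}(f)=1-|\hat f(k)|^2$, and in particular $\tau_1(f)=|\hat f(1)|^2$.

Let $u$ be a smooth, strictly positive density and put $l=\log u$. Its outer function is
\[
F(x)=\exp\Bigl(\tfrac12\hat l(0)+\sum_{j\geq1}\hat l(j)e^{ijx}\Bigr)=\sum_{k\geq0}F_ke^{ikx}.
\]
It satisfies $|F|^2=u$, so $\sum|F_k|^2=1$. Both $F$ and $1/F$ are smooth and contain only non-negative frequencies. Hence multiplication by $F$ maps the closed span of $\{e^{ijx}:j\geq d\}$ in $L^2$ onto itself. This gives the classical formula of Szeg\H{o}, Kolmogorov and Wiener (see \cite{GS}), $\sigma_{d,\infty}(u)=\sum_{k<d}|F_k|^2$. We define
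\begin{equation}\label{N}
N(u)=\sum_{k\geq1}k|F_k|^2=\sum_{d\geq1}\bigl(1-\sigma_{d,\infty}(u)\bigr).
\end{equation}

The next lemma is the analogue for the Poisson semigroup of de Bruijn's identity, and we shall use it in the manner of Stam \cite{St}.

\begin{lemma}\label{bruijn}
Let $K_t$ be the Poisson kernel with coefficients $e^{-|j|t}$. If $D(g)<\infty$ then
\[
D(g)=2\int_0^\infty N(K_t*g)\,dt .
\]
\end{lemma}

\begin{proof}
For $t>0$ the density $u=K_t*g$ is smooth and strictly positive. We have $-iF'=F\sum_{j\geq1}j\hat l(j)e^{ijx}$, and therefore
\[
N(u)=\int(-iF')\overline F=\sum_{j\geq1}j\,\hat l(j)\,\overline{\hat u(j)} .
\]
In particular the last sum is real, so
\[
\frac{d}{dt}D(K_t*g)=\int l\,\frac{\partial u}{\partial t}=-\sum_{j\in\mathbb Z}|j|\,\hat l(j)\,\overline{\hat u(j)}=-2N(u).
\]
For $t\to\infty$ the density $K_t*g$ tends uniformly to $1$. For $t\to0$ we have $D(K_t*g)\to D(g)$, by lower semicontinuity and $D(K_t*g)\leq D(g)$.
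\end{proof}

\begin{theorem}\label{key}
Every density $f$ on $SO(2)$ satisfies $\eta(f)\leq\sup_{k\geq1}\tau_k(f)$.
\end{theorem}

\begin{proof}
Let $u=|F|^2$ be as above, and let $A$ be a trigonometric polynomial with frequencies at least $d$. Parseval's identity in the variable $y$ gives
\begin{align*}
\int|1-A|^2(f*u)&=\iint\bigl|(1-A(x+y))F(y)\bigr|^2f(x)\,dU(y)\,dU(x)\\
&=\sum_{k\geq0}\int\Bigl|F_k-\sum_{j=d}^kA_jF_{k-j}e^{ijx}\Bigr|^2f(x)\,dU(x)\\
&\geq\sum_{k<d}|F_k|^2+\sum_{k\geq d}|F_k|^2\sigma_{d,k}(f).
\end{align*}
Taking the infimum over $A$ we get
\[
1-\sigma_{d,\infty}(f*u)\leq\sum_{k\geq d}|F_k|^2\bigl(1-\sigma_{d,k}(f)\bigr).
\]
The density $f*u$ is smooth and strictly positive. We sum over $d$ and use (\ref{N}):
\[
N(f*u)\leq\sum_{k\geq1}k|F_k|^2\tau_k(f)\leq N(u)\,\sup_k\tau_k(f).
\]
Now take $u=K_t*g$, note that $f*u=K_t*(f*g)$, and integrate over $t$ using Lemma \ref{bruijn}.
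\end{proof}

For $d=1$ the comparison in this proof is related to Oppenheim's determinant inequality for Hadamard products.

\begin{example}
The Poisson kernel with coefficients $r^{|j|}$ is the spectral density of a first order autoregression, so $\sigma_{d,k}=1-r^{2d}$. Theorem \ref{key} gives $\eta\leq r^2$, which is the sharp value known from \cite{W}.
\end{example}

By Lemma \ref{first}, $D(f)\leq a$ implies $\tau_1(f)\leq\rho(a)^2$, with equality for the von Mises distribution. What remains is to treat $k\geq2$, where rougher estimates suffice.

\section{A single convolution}\label{SecOne}

\begin{lemma}\label{signs}
Let $X\in[-\pi,\pi]$ have a symmetric decreasing density $f$. For $1\leq d\leq k<\infty$,
\[
\sigma_{d,k}(f)\geq\Pr\Bigl(|X|\geq\frac\pi2\sum_{j=d}^k\frac1j\Bigr),
\qquad
\sigma_{k,k}(f)\geq E\bigl[1-\omega_k(X)^2\bigr].
\]
\end{lemma}

\begin{proof}
We use the classical device of a product of cosines with prescribed zeros. Let $Y=\sum_{j=d}^k\pm\pi/(2j)$ with independent fair signs. Then $|Y|\leq h:=\frac\pi2\sum_{j=d}^k1/j$, and $E[e^{ijY}]=0$ for $d\leq j\leq k$. If $A$ has frequencies in $[d,k]$, then $E[1-A(x+Y)]=1$ and hence $E|1-A(x+Y)|^2\geq1$ for all $x$. Integration over $|x|\leq t-h$ gives
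\[
\int_{-t}^t|1-A(x)|^2\,dx\geq2(t-h)_+ .
\]
This is the first inequality for the uniform distribution on $[-t,t]$, and the general case follows by integrating over the level sets of $f$. For the second inequality, (\ref{arcs}) gives $|\hat f(k)|^2\leq(E[\omega_k(X)])^2\leq E[\omega_k(X)^2]$.
\end{proof}

\begin{proposition}\label{one}
If $a\geq2$ and $f$ is a symmetric decreasing density with $D(f)\leq a$, then $\eta(f)\leq\rho(a)^2$.
\end{proposition}

\begin{proof}
Put $\beta=e^{2a}/4.86$, so that $\beta>11$. By Theorem \ref{key} and Lemma \ref{first} it is enough to show that $1-\tau_k(f)\geq1/(2\beta)$ for $k\geq2$.

Let $v_i=\frac12\sum_{j=k-i+1}^k1/j$ for $1\leq i\leq k$, and let $v_{k+1}=\infty$. Define
\[
W(v)=\begin{cases}
k^{-1}\sin^2(k\pi v),&0\leq v<v_1=1/(2k),\\
i/k,&v_i\leq v<v_{i+1}.
\end{cases}
\]
We apply the second bound of Lemma \ref{signs} for $d=k$ and the first for $d<k$. Together with (\ref{gibbs}) this gives
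\[
1-\tau_k(f)\geq E\bigl[W(|X|/\pi)\bigr]\geq\frac{-a-\log Z}{\beta},
\qquad Z=\int_0^1e^{-\beta W(v)}\,dv .
\]
So we need $Z\leq e^{-a-1/2}=(4.86\,e\beta)^{-1/2}$, and for this it is sufficient that
\begin{equation}\label{Z}
\sqrt\beta\,Z\leq0.275 .
\end{equation}

Put $x=\beta/(2k)$. The interval $[0,v_1)$ contributes $e^{-x}I_0(x)/(2k)$ to $Z$. For $1\leq i\leq k/2$ the interval $[v_i,v_{i+1})$ has length
\[
\frac1{2(k-i)}\leq\frac{e^{1.4\,i/k}}{2k},
\]
since $1/(1-s)\leq4^s$ on $[0,1/2]$. As $\beta-1.4\geq0.85\beta$, it contributes at most $e^{-1.7xi}/(2k)$. On the rest of $[0,1]$ we have $W>1/2$, and $\sqrt\beta\,e^{-\beta/2}<0.014$. By Lemma \ref{bessel},
\[
\sqrt\beta\,Z\leq L+0.014,\qquad
L=\frac{\sqrt\beta}{2k}\Bigl(\frac{0.473}{\sqrt x}+\frac1{e^{1.7x}-1}\Bigr).
\]
The factor in front satisfies both
\[
\frac{\sqrt\beta}{2k}=\sqrt{\frac{x}{2k}}\leq\frac{\sqrt x}2
\qquad\text{and}\qquad
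\frac{\sqrt\beta}{2k}=\frac x{\sqrt\beta}\leq\frac x{3.3}.
\]
The function $\chi(x)=x/(e^{1.7x}-1)$ is convex and decreasing, with $\chi(0+)<0.589$ and $\chi(2)<0.07$. For $x\geq2$ we get
\[
L\leq\frac{0.473}2+\frac{0.07}{3.3}<0.258 .
\]
For $x\leq2$ we use $\sqrt x\leq(1+x)/2$ and get
\[
L\leq\frac{0.2365(1+x)+\chi(x)}{3.3}.
\]
The right side is convex, and it is less than $0.251$ at both $0$ and $2$. In either case (\ref{Z}) holds.
\end{proof}

\section{Repeated convolutions}\label{SecMany}

A density of finite divergence need not be square integrable, so we shall separate off its large values. For a signed measure, $\Vert\cdot\Vert$ denotes the variation norm.

\begin{lemma}\label{split}
Let $h=q+s$ be a density on a compact group, where $q,s\geq0$, $q\in L^2$ and $\alpha=\int q>0$. Then
\[
\eta(h)\leq1-\alpha+\frac2\alpha\Vert q-\alpha\Vert_2^2 .
\]
\end{lemma}

\begin{proof}
Put $q_0=q/\alpha$. Convexity gives $D(h*S)\leq\alpha D(q_0*S)+(1-\alpha)D(S)$. By $\psi(y)\leq(y-1)^2$ and Pinsker's inequality,
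\[
D(q_0*S)\leq\Vert(q_0-1)*(S-U)\Vert_2^2\leq\Vert q_0-1\Vert_2^2\,\Vert S-U\Vert^2\leq2\Vert q_0-1\Vert_2^2\,D(S).\qedhere
\]
\end{proof}

\begin{proposition}\label{many}
Let $0<a\leq2$ and $\rho=\rho(a)$. Let $h=f_1*\dots*f_n$, where the $f_i$ are symmetric decreasing densities with $D(f_i)\leq a$. Then $\eta(h)\leq5000\rho^{2n}$. If $n\geq200$ then $\eta(h)\leq\rho^{2n}$.
\end{proposition}

\begin{proof}
Write $f_i=b_i+s_i$ with $b_i=\min\{f_i,e^3\}$. We have $\psi'\geq3$ on $[e^3,\infty)$. The function $\psi(y)/(y-1)^2$ is decreasing, and it exceeds $1/9$ at $y=e^3$. Hence $s_i\leq\psi(f_i)/3$ and $(b_i-1)^2\leq9\psi(f_i)$. By Lemma \ref{higher},
\[
\int s_i\leq\frac a3\leq0.774\rho^2,\qquad\Vert b_i-1\Vert_2\leq3\sqrt a\leq4.6\rho .
\]
Put $s=s_1*\dots*s_n$ and
\[
q=h-s=\sum_{i=1}^ns_1*\dots*s_{i-1}*b_i*f_{i+1}*\dots*f_n\geq0 .
\]
The mass $\alpha=\int q$ satisfies $1-\alpha\leq0.774^n\rho^{2n}$, so $\alpha\geq1/4$. The functions $b_i$ and $s_i$ are symmetric decreasing, so their first Fourier coefficients are non-negative. Thus $0\leq\hat s_i(1)\leq\hat f_i(1)\leq\rho$ and $0\leq\hat q(1)\leq\rho^n$. Lemma \ref{higher} and the triangle inequality give
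\begin{equation}\label{tail}
\Bigl(\sum_{|j|\geq2}|\hat q(j)|^2\Bigr)^{1/2}
\leq4.6\rho^n\sum_{i=1}^n0.774^{i-1}0.974^{n-i}\leq23\,(0.974\rho)^n .
\end{equation}
Consequently
\begin{equation}\label{L2}
\Vert q-\alpha\Vert_2^2\leq(2+529\cdot0.974^{2n})\rho^{2n},
\end{equation}
and Lemma \ref{split} gives $\eta(h)\leq(1+8\cdot531)\rho^{2n}$. This proves the first claim.

For $n\geq100$ we have $\alpha\geq0.999$, and the right side of (\ref{L2}) is at most $4.73\cdot0.961^{100}<0.09$. Now let $n\geq200$. Divide the factors into two blocks with at least $100$ factors each, and decompose the two block convolutions as above, into $q'+s'$ and $q''+s''$. Then $s=s'*s''$. By the Cauchy--Schwarz inequality,
\[
q\geq q'*q''=\alpha'\alpha''+(q'-\alpha')*(q''-\alpha'')\geq0.998-0.09>0.9 .
\]
If $A$ has frequencies in $[d,k]$ we therefore have
\[
\int|1-A|^2h\geq\alpha-2\operatorname{Re}\int Aq+0.9\Vert A\Vert_2^2
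\geq\alpha-\frac1{0.9}\sum_{j=d}^k|\hat q(j)|^2 .
\]
By (\ref{tail}), $\sum_{j\geq2}|\hat q(j)|^2\leq0.01\rho^{2n}$. The term $j=1$ only occurs for $d=1$. Averaging over $d$ we get, for $k\geq2$,
\[
\tau_k(h)\leq0.774^n\rho^{2n}+\frac1{0.9}\Bigl(\frac1k+0.01\Bigr)\rho^{2n}\leq0.6\rho^{2n}.
\]
Since also $\tau_1(h)=|\hat h(1)|^2\leq\rho^{2n}$, Theorem \ref{key} completes the proof.
\end{proof}

\section{Rate of convergence}\label{SecRate}

We can now state the main result.

\begin{theorem}\label{main}
Let $P_1,\dots,P_n$ be distributions on a connected compact group with $D(P_i)\leq a$, where $0<a<\infty$. If $a\geq2$ or $n\geq200$, then every distribution $S$ satisfies
\[
D(P_1*\dots*P_n*S)\leq\rho(a)^{2n}\,D(S).
\]
If $a<2$ and $n<200$, the inequality holds with the factor $\min\{5000\,\rho(a)^{2n},\,0.961^n\}$. On $SO(2)$ no factor smaller than $\rho(a)^{2n}$ is valid, for any $a$ and $n$.
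\end{theorem}

\begin{proof}
By Proposition \ref{reduce} we may assume that the $P_i$ have symmetric decreasing densities on $SO(2)$. For $a\geq2$ we apply Proposition \ref{one} to each factor. For $a<2$ we apply Proposition \ref{many}. In that case Proposition \ref{one} also gives $\eta(P_i)\leq\rho(2)^2$, which is at most $0.961$ by Lemma \ref{higher}. The last statement is Example \ref{ex}.
\end{proof}

Taking all the distributions equal, we obtain a quantitative form of the theorem in \cite{H} for connected groups.

\begin{corollary}\label{powers}
Let $a>0$, and assume that $a\geq2$ or $n>200$. Then
\[
\rho(a)^{2n}\leq\sup D(P^{*n})\leq a\,\rho(a)^{2n-2}\leq(1+a)\,\rho(a)^{2n},
\]
where the supremum is over all connected compact groups and all $P$ with $D(P)\leq a$.
\end{corollary}

\begin{proof}
The middle inequality is Theorem \ref{main} with $n-1$ factors and $S=P$. The last one follows from $\rho^2\geq1-e^{-a}\geq a/(1+a)$. For the first, apply (\ref{gibbs}) to $M^{*n}$ with $\varphi=2\rho^n\cos x$. This gives $D(M^{*n})\geq2\rho^{2n}-\log I_0(2\rho^n)\geq\rho^{2n}$.
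\end{proof}

\begin{corollary}
Let $P$ be a distribution on a connected compact group with $D(P)\leq a$, where $a>0$, and assume that $a\geq2$ or $n>200$. Then
\[
\Vert P^{*n}-U\Vert\leq\sqrt{2a}\,\rho(a)^{n-1}.
\]
For a right invariant distortion function as in \cite{H}, the rate distortion functions satisfy $R_U-a\rho(a)^{2n-2}\leq R_{P^{*n}}\leq R_U$.
\end{corollary}

\begin{proof}
Combine Corollary \ref{powers} with Pinsker's inequality and with the bounds $R_U-D(Q)\leq R_Q\leq R_U$ from \cite[Section 4]{H}.
\end{proof}

For an individual distribution on an arbitrary compact group, Lemma \ref{split} also identifies the rate. This is much easier than Theorem \ref{main}. It is the divergence version of a result of Anoussis and Gatzouras \cite{AnG} on total variation.

\begin{proposition}
Let $P$ be a distribution on a compact group with $0<D(P)<\infty$. Let $r$ be the spectral radius of the operator $Tu=P*u$ on the $L^2$-functions with mean zero. Then $D(P^{*n})^{1/n}$ and $\eta(P^{*n})^{1/n}$ both converge to $r^2$.
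\end{proposition}

\begin{proof}
Let $\theta>r$. Write the density of $P$ as $f=b+s$, where $b,s\geq0$, $b$ is bounded, and $\varepsilon=\int s\leq\min\{\theta^2,\theta/2,1/2\}$. The function
\[
q=f^{*n}-s^{*n}=\sum_{i=1}^nf^{*(n-i)}*b*s^{*(i-1)}
\]
has mass $\alpha=1-\varepsilon^n$, and $\Vert q-\alpha\Vert_2\leq\sum_i\Vert T^{n-i}\Vert\,\Vert b\Vert_2\,\varepsilon^{i-1}=O(\theta^n)$. Lemma \ref{split} gives $\eta(P^{*n})=O(\theta^{2n})$. On the other hand,
\[
r^{2n}\leq\Vert T^n\Vert^2\leq\Vert P^{*n}-U\Vert^2\leq2D(P^{*n})\leq2D(P)\,\eta(P^{*(n-1)}).
\]
Take $n$th roots and let $\theta$ decrease to $r$.
\end{proof}

\section{Discussion}

Connectedness enters the proof of Theorem \ref{main} only through Proposition \ref{reduce}, and it cannot be omitted. A point mass on the group with two elements has divergence $\log2$ and gives no contraction at all. The constant $\rho(a)^{2n}$ is optimal for the class of all connected compact groups. We do not claim that it is optimal for each group in the class.

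We have not proved (\ref{goal}) when both $a<2$ and $n<200$, although we expect it to hold. By Theorem \ref{key} it would be enough to show that $\tau_k(f)\leq\rho(a)^2$ for all $k\geq2$ and all symmetric decreasing $f$ with $D(f)\leq a<2$. Lemma \ref{signs} is too weak for this when $f$ is spread over most of the circle.

\begin{thebibliography}{99}

\bibitem{AG} R. Ahlswede and P. G\'acs, Spreading of sets in product spaces and hypercontraction of the Markov operator, \emph{Ann. Probab.} 4 (1976), 925--939.

\bibitem{AnG} M. Anoussis and D. Gatzouras, A spectral radius formula for the Fourier transform on compact groups and applications to random walks, \emph{Adv. Math.} 188 (2004), 425--443.

\bibitem{CI} M. Christ and M. Iliopoulou, Inequalities of Riesz--Sobolev type for compact connected Abelian groups, arXiv:1808.08368.

\bibitem{GKSW} L. Gavalakis, I. Kontoyiannis, S. M. Sriramu and A. Wagner, Entropy power inequalities in compact groups, arXiv:2608.22534.

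\bibitem{GS} U. Grenander and G. Szeg\H{o}, \emph{Toeplitz Forms and Their Applications}, University of California Press, 1958.

\bibitem{H} P. Harremo\"es, Maximum entropy on compact groups, \emph{Entropy} 11 (2009); arXiv:0901.0015.

\bibitem{JS} O. Johnson and Y. Suhov, Entropy and convergence on compact groups, \emph{J. Theoret. Probab.} 13 (2000), 843--857.

\bibitem{K} M. Kesal, A modulo-$\Delta$ entropy power inequality with Shannon's EPI as its large-period limit, arXiv:2612.45513.

\bibitem{S} T. Satomi, An inequality for the compositions of convex functions with convolutions and an alternative proof of the Brunn--Minkowski--Kemperman inequality, \emph{Proc. Steklov Inst. Math.} 319 (2022); arXiv:2111.15349.

\bibitem{St} A. J. Stam, Some inequalities satisfied by the quantities of information of Fisher and Shannon, \emph{Inform. Control} 2 (1959), 101--112.

\bibitem{WM} L. Wang and M. Madiman, Beyond the entropy power inequality, via rearrangements, \emph{IEEE Trans. Inform. Theory} 60 (2014); arXiv:1307.6018.

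\bibitem{W} F. B. Weissler, Logarithmic Sobolev inequalities and hypercontractive estimates on the circle, \emph{J. Funct. Anal.} 37 (1980), 218--234.

\end{thebibliography}

\end{document}
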